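# How Far Can Noise-Induced Preconditioning Go? Optimal Data Scaling of Coordinate-Wise Gradient Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2026a) showed that gradient noise makes SignSGD act as a preconditioned method. On the hardest power-law regression tasks, this raises the data-scaling exponent from $s$ to $2s$. We determine how much more can be gained when the sign is replaced by an arbitrary odd function, shared by all coordinates and chosen anew at each step from the entire past. For the discrete dynamics with true mini-batch gradients and any fixed batch size $B\ge2$, the optimal exponent is
$$\min\Big\{\big(1+\sqrt{1+2q}\big)s,\ \frac{sq}{sq+1}\Big\},$$
where $q$ and $s$ are the spectral and source exponents. Clipping each coordinate at a *negative* power of its gradient comes arbitrarily close to this exponent, and no rule in the class exceeds it. The gain requires instability. If the expected risk must stay bounded during training, the factor $1+\sqrt{1+2q}$ is replaced by $4$. If the risk trajectory itself must stay bounded, it is replaced by $2$. Within this class, the exponent of SignSGD can therefore be beaten only through polynomially tall loss spikes.

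## 1 Introduction

SignSGD keeps no per-coordinate statistics and applies the same scalar function to every entry of the gradient. Nevertheless, it adapts to curvature. Wang et al. (2026a) explain this in power-law kernel (PLK) regression with diagonal features. Each coordinate sees the sign function smoothed at its own noise scale, and that scale is the square root of its curvature. The effective Hessian thus becomes $\mathbf H^{1/2}$.

In their SDE model, the best risk from $D$ samples is of order $D^{-\gamma}$, where
$$\gamma_{\rm sgd}=\min\{s,\gamma_0\},\qquad \gamma_{\rm sign}=\min\{2s,\gamma_0\},\qquad \gamma_0:=\frac{sq}{sq+1}.$$
Here $\gamma_0$ is the minimax exponent. SignSGD falls short of it in the *super-hard* regime $s<1/2-1/q$.

Noise smooths every nonlinearity, so it is natural to ask whether the square root is a limit of the mechanism or only of the sign. We answer this by optimizing over all updates
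$$\theta_{k+1,j}=\theta_{k,j}-\psi_k(g_{k,j}),$$
where $\psi_k$ is an odd function that may depend on the past but not on $j$. We obtain three results.

- **Better data efficiency than SignSGD** (Section 4.1). A non-monotone clipping rule improves on $\gamma_{\rm sign}$ throughout the super-hard regime. For $q\le4$, it approaches the minimax exponent for every $s>0$.
- **An exact limit of the mechanism** (Section 4.2). No choice of $(\psi_k)$ exceeds the exponent $(1+\sqrt{1+2q})s$, even with knowledge of the target. Together with the minimax bound, this matches the construction for all $(s,q)$.
- **The cost in stability** (Section 3). The optimal exponent is $\min\{2s,\gamma_0\}$ without loss spikes, and $\min\{4s,\gamma_0\}$ when only the expected risk must remain bounded.

We use no diffusion approximation, and we keep the dependence of the gradient noise on the current risk. This dependence is what determines the exponent.

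**Related work.** The closest work is Wang et al. (2026a), from which we take the model and the preconditioning mechanism. They extend the functional scaling laws of Li et al. (2025, 2026) and optimize over bounded learning rate schedules, with the nonlinearity fixed. Xiao et al. (2024) and Kim et al. (2026) also study the preconditioning and scaling of SignSGD. General gradient nonlinearities go back to Polyak and Tsypkin (1979). Jakovetić et al. (2022) and Armacki et al. (2024) analyze monotone ones under heavy-tailed noise. To our knowledge, the best scaling exponent over all nonlinearities has not been determined before. Appendix A gives further credits.

## 2 Preliminaries

**Notation.** We write $L=\log D$ and take $D$ sufficiently large. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may change between occurrences. They may depend on the fixed parameters, but not on $D$ or on the functions $\psi_k$. A quantity is *negligible*, written $\mathsf{negl}$, if it is $O(e^{-cL^2})$. This property survives multiplication by any fixed power of $D$.

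### 2.1 Problem setup

A sample consists of features $\phi\sim\mathcal N(0,\mathbf H)$, with $\mathbf H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, and a label $y$. The label equals $\langle\phi,\theta^*\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise. The excess risk is $\mathcal E(\theta)=\frac12\sum_j\lambda_j(\theta_j-\theta_j^*)^2$.

**Assumption 2.1 (Power laws and label noise).** The parameters $\sigma>0$, $q>1$ and $s>0$ are fixed, $\lambda_j\asymp j^{-q}$, and $\lambda_j|\theta_j^*|^2\asymp j^{-1-sq}$.

**Assumption 2.2 (Batch size).** The batch size $B\ge2$ is fixed.

Training starts at $\theta_0=0$ and lasts $N=\lfloor D/B\rfloor$ steps. Step $k$ draws a fresh batch and computes
$$g_k=\sum_{i=1}^B\big(\langle\phi_{k,i},\theta_k\rangle-y_{k,i}\big)\phi_{k,i}.$$
Summing instead of averaging does not change the class of methods below.

### 2.2 Shared rules

Let $\mathcal F_k$ be generated by the batches before step $k$ and by any internal randomness.

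**Definition 2.3 (Shared rule).** A shared rule selects an odd Borel function $\psi_k:\mathbb R\to\mathbb R$, measurably with respect to $\mathcal F_k$, and sets
$$\theta_{k+1,j}=\theta_{k,j}-\psi_k(g_{k,j})\qquad\text{for all }j.$$
A run whose risk exceeds the overflow level $D^{\log D}$ is halted and keeps that iterate.

We assume no monotonicity, continuity or step-size bound. The class contains SGD, SignSGD, coordinate-wise clipping and signed powers, each with any learning rates chosen from the past. It does not contain momentum, Adam or weight decay.

A rule may know $D$, $\sigma$, $(\lambda_j)$ and $(|\theta_j^*|)$. It must work uniformly over the unknown signs of $\theta^*$.

**Definition 2.4 (Exponent and stability).** A family of rules indexed by $D$ *achieves* $\gamma$ if $\mathbb E\,\mathcal E(\theta_N)\le D^{-\gamma+o(1)}$. It is *mean-stable* if $\max_k\mathbb E\,\mathcal E(\theta_k)\le D^{o(1)}$. It is *spike-free* if $\max_k\mathcal E(\theta_k)\le D^{o(1)}$ with probability at least $1/2$.

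## 3 Optimal data scaling of shared rules

> **Theorem 3.1 (Three optimal exponents).** Under Assumptions 2.1 and 2.2, the supremum of the achievable exponents is as follows.
>
> | Class of shared rules | Optimal exponent |
> |---|---|
> | Spike-free | $\min\{2s,\ \gamma_0\}$ |
> | Mean-stable | $\min\{4s,\ \gamma_0\}$ |
> | All | $\min\{(1+\sqrt{1+2q})\,s,\ \gamma_0\}$ |

The proof is in Section 4.3, and Section 5 explains where the three factors come from.

**Size of the improvement.** For $(s,q)=(1/24,12)$, the exponents of SGD and SignSGD are $1/24$ and $1/12$. The mean-stable optimum is $1/6$, the overall optimum is $1/4$, and the minimax exponent is $1/3$. For large $q$ and small $s$, the ratio of the overall optimum to $\gamma_{\rm sign}$ grows like $\sqrt{q/2}$.

**When noise can replace a preconditioner.** The overall optimum equals $\gamma_0$ exactly when
$$q\le 2(1+sq)(2+sq).$$
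This always holds for $q\le4$, where the last two rows of the table coincide.

Explicit diagonal preconditioning reaches $\gamma_0$ for all $(s,q)$. Indeed, set $\hat\theta_j=(D\lambda_j)^{-1}\sum_i y_i\phi_{i,j}$ for $j\le J$ and $\hat\theta_j=0$ otherwise. Its risk is $O(J/D+J^{-sq})$. When the displayed condition fails, every shared rule is therefore polynomially worse than this estimator.

## 4 When and how can SignSGD be outperformed?

Define
$$\kappa_*=\frac{2}{1+\sqrt{1+2q}}\in(0,1),\qquad\text{so that}\qquad q\kappa_*^2=2(1-\kappa_*).\tag{1}$$

### 4.1 Power-clipped SGD

Fix $\kappa\in(0,1]$ and $\nu\in(0,1)$, and set
$$J=D^\nu,\qquad \mu=L^8/D,\qquad \eta=\mu J^{q\kappa/2},\qquad \Lambda_\ell=2^{-\ell}\mu J^q,\qquad n_0=\lceil L^2/\mu\rceil.$$
The algorithm runs stages $\ell=0,\dots,\lceil2qL\rceil$, each with $2n_0\lceil L^2\rceil$ updates. Before each update, it reads $\lceil L^2\rceil$ batches without moving and records their mean squared residual $\hat v^2$. On the next batch it applies
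$$\psi(g)=\operatorname{sgn}(g)\,\min\Big\{\frac{\Lambda_\ell|g|}{\hat v^2},\ \ \eta\,\hat v^{2-\kappa}|g|^{\kappa-1},\ \ \sqrt{\Lambda_\ell}\Big\},\qquad\psi(0)=0.\tag{2}$$
This uses $O(D/L)$ samples, and the remaining steps are idle.

The first term in (2) is SGD with a step-decay schedule. For $\kappa=1$, the second term is ordinary clipping. For $\kappa<1$, the clipping threshold decreases as the gradient entry grows. The only statistic carried between steps is the scalar $\hat v$.

**Theorem 4.1 (Risk of power-clipped SGD).** Suppose that
$$\nu<\min\Big\{1,\ \frac2{q\kappa},\ \frac{\kappa}{1-\kappa}\Big\},$$
where the last entry is infinite for $\kappa=1$. Then
$$\mathbb E\,\mathcal E(\theta_N)\lesssim D^{-\nu sq}+L^{12}D^{\nu-1}.$$
If $\kappa>1/2$, then $\max_k\mathbb E\,\mathcal E(\theta_k)\lesssim1$. If $\kappa=1$, then $\max_k\mathcal E(\theta_k)\lesssim1$ except with negligible probability.

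The proof is in Appendix C.

### 4.2 Lower bounds

**Theorem 4.2 (Limits of shared rules).** Fix $\epsilon,\xi>0$. The following limits hold as $D\to\infty$, uniformly over shared rules, including rules that know $\theta^*$.

(a) $\mathbb P\big(\mathcal E(\theta_N)\le D^{-(1+\sqrt{1+2q})s-\epsilon}\big)\to0$.

(b) If $\max_k\mathbb E\,\mathcal E(\theta_k)\le D^\xi$, then $\mathbb P\big(\mathcal E(\theta_N)\le D^{-4s-2s\xi-\epsilon}\big)\to0$.

(c) $\mathbb P\big(\max_k\mathcal E(\theta_k)\le D^\xi\ \text{ and }\ \mathcal E(\theta_N)\le D^{-2s-(1+q/2)s\xi-\epsilon}\big)\to0$.

The proof is in Appendix D. By part (c) and Markov's inequality, a rule that achieves $\gamma>2s$ has polynomially large peak risk with probability tending to one.

### 4.3 Proof of Theorem 3.1

Apply Theorem 4.1 with $\nu$ increasing to
$$\min\Big\{\frac1{1+sq},\ \frac2{q\kappa},\ \frac\kappa{1-\kappa}\Big\}.$$
The exponent achieved is $\nu sq$. The choices $\kappa=1$, $\kappa\downarrow1/2$ and $\kappa=\kappa_*$ give the three rows, the last by (1).

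Conversely, Theorem 4.2 with $\epsilon,\xi\downarrow0$ gives the first entry of each minimum. The second entry is the classical minimax bound (Caponnetto and De Vito, 2007), which follows here from Assouad's argument.

Draw the signs of $\theta^*$ independently and uniformly. Flipping sign $j$ changes the law of the data by a KL divergence of at most $2D\lambda_j|\theta_j^*|^2/\sigma^2$. This is at most $1/2$ for $j\ge CD^{1/(1+sq)}$. By Pinsker's inequality, each such sign is estimated incorrectly with probability at least $1/4$. Summing the resulting errors gives risk $\gtrsim D^{-\gamma_0}$. ∎

## 5 Why are there three exponents?

This section is heuristic and is not used in the proofs.

**Preconditioning beyond the square root.** Let $v^2$ be the mean squared residual. The $j$-th gradient entry is $\sqrt{\lambda_j}\,vX_j$, where $X_j$ is of order one and has positive density at zero. The power branch of (2) moves $\sqrt{\lambda_j}\theta_j$ by about
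$$\rho_jv|X_j|^{\kappa-1},\qquad\rho_j=\eta\lambda_j^{\kappa/2}.$$
On average, this contracts the error at rate $\rho_j$. The effective Hessian is therefore $\mathbf H^{\kappa/2}$. For $\eta\asymp1$, the unlearned signal after $D$ steps is $D^{-2s/\kappa}$, which favors small $\kappa$.

**Three thresholds.** The contribution from small $|X_j|$ is bounded only for $\kappa\ge1$, which gives $2s$. It has finite variance only for $\kappa>1/2$, which gives $4s$.

Learning can continue below $\kappa=1/2$. Coordinate $j$ suffers a jump of size $v$ with probability about $\rho_j^{1/(1-\kappa)}$ per step, and removing that jump takes $1/\rho_j$ steps. The fraction of time spent in spikes is thus about
$$\sum_j\rho_j^{\kappa/(1-\kappa)}\ \propto\ \sum_j j^{-q\kappa^2/(2(1-\kappa))}.$$
This series converges exactly when $\kappa>\kappa_*$.

**Why no other rule does better.** Learning a flat coordinate quickly requires a large response to small gradient entries. Sharper coordinates occasionally produce equally small entries, and the same response throws them far from the optimum. Repairing them requires faster learning at their own scale, which disturbs still sharper coordinates. Appendix D turns this cascade into a recursion whose fixed point is (1).

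## 6 Concluding remarks

Among shared rules, square-root preconditioning has the best exponent compatible with a trajectory free of loss spikes. Allowing spikes permits a strictly better exponent on every super-hard task, up to the limit in Theorem 3.1.

Our results concern exponents and use the overflow convention of Definition 2.3. Two cases remain open.

- **Other batch sizes.** For $B=1$, the gradient density is unbounded at zero and our proofs do not apply. We also do not treat batch sizes that grow with $D$.
- **Rules without feedback.** The construction tracks the current loss. We do not know the optimal exponent when all the functions $\psi_k$ are fixed in advance.

# Appendix

## A Additional related work

**Nonlinear updates.** Non-monotone influence functions are classical in robust statistics (Hampel, 1974). Douglas and Meng (1992) derive a non-monotone data nonlinearity for LMS filters with i.i.d. inputs, where there is no spectrum to precondition. GradPower (Wang et al., 2025) applies positive signed powers to the gradient. Ge et al. (2019) analyze step decay for least squares. Wang et al. (2026b) study the gains from momentum in PLK regression, which lie outside our class.

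**Techniques.** The upper bound combines a Foster–Lyapunov argument with a fractional-moment inequality of von Bahr–Esseen type. The potential in the lower bound is inspired by the superharmonic-function proof that high-dimensional random walks are transient. The one nonelementary result we use is the Gaussian Hölder inequality stated in Appendix B.

## B The structure of gradient noise

Throughout the proofs, we write
$$a_j=\sqrt{\lambda_j},\quad b_j=a_j|\theta_j^*|,\quad u_j=a_j(\theta_j-\theta_j^*),\quad v=\sqrt{\sigma^2+\|u\|^2},\quad \pi_j=u_j/v.$$
Thus $\mathcal E=\|u\|^2/2$, $v\ge\sigma$ and $\|\pi\|<1$. In one-step statements, we condition on the past, drop the time index, and mark the next value with a prime.

**Lemma B.1 (Mini-batch gradient).** We have $g_j=a_jvX_j$ with $X=R(R\pi+Z)$, where $R^2\sim\chi^2_B$ and $Z\sim\mathcal N(0,I-\pi\pi^\top)$ are independent. Let $p_t$ be the density of $X_j$ when $\pi_j=t$. Then $p_{-t}(x)=p_t(-x)$, and the following hold uniformly in $t\in[0,1)$.

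(i) $p_t(x)\lesssim e^{-|x|/4}$.

(ii) For $x>0$, $0\le p_t(x)-p_t(-x)\lesssim t(1+x)e^{-x/4}$. Moreover, $\int_1^2[p_t(x)-p_t(-x)]\,dx\gtrsim t$.

(iii) If $\pi_j^2\le1/2$ and $R\in[1,2]$, the density of $X_j$ given $R$ is $\gtrsim1$ on $[0,1]$.

(iv) For finitely many measurable functions $f_j\ge0$,
$$\mathbb E\Big[\prod_jf_j(X_j)^{1/2}\,\Big|\,R\Big]\le\prod_j\mathbb E[f_j(X_j)\mid R]^{1/2}.$$

*Proof.* The residual of sample $i$ is $v\bar r_i$ with $\bar r_i\sim\mathcal N(0,1)$. Its whitened feature vector is $\bar r_i\pi$ plus an independent $\mathcal N(0,I-\pi\pi^\top)$ vector. Summing over the batch gives the representation, with $R^2=\sum_i\bar r_i^2$. Part (iii) follows from the conditional Gaussian density.

(i) By polarization, $X_j$ has the law of $\frac{1+t}2Q_1-\frac{1-t}2Q_2$, with $Q_1,Q_2$ independent $\chi^2_B$ variables. Since $B\ge2$, the first summand has density $\lesssim e^{-|x|/4}$. Convolution gives $p_t(x)\lesssim e^{-|x|/4}\,\mathbb E e^{Q_2/8}$.

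(ii) The conditional Gaussian density gives
$$p_t(-x)=e^{-2tx/(1-t^2)}p_t(x).$$
The factor $1-e^{-2tx/(1-t^2)}$ is $\lesssim t(1+x)$ for $x>0$, and it is $\gtrsim t$ for $x\ge1$. The representation in (i) also gives $\mathbb P(1\le X_j\le2)\gtrsim1$ uniformly in $t$. Both claims follow.

(iv) We use Theorem 1(i) of Chen et al. (2015) with all exponents equal to $2$. It states that if a centered Gaussian vector $Z$ has covariance $\Gamma\preceq2\operatorname{diag}(\Gamma)$, then
$$\mathbb E\prod_jh_j(Z_j)\le\prod_j\big(\mathbb E\,h_j(Z_j)^2\big)^{1/2}$$
for all measurable $h_j\ge0$. The hypothesis holds here because
$$\Big|\sum_{i\ne j}\pi_i\pi_jy_iy_j\Big|\le\sum_{i\ne j}\pi_j^2y_i^2\le\sum_i(1-\pi_i^2)y_i^2.\qquad∎$$

## C Risk of power-clipped SGD (Proof of Theorem 4.1)

### C.1 Reductions

The last term in (2) gives $|\theta_j|\le D\sqrt{\Lambda_0}$. Hence $v\le D^C$ deterministically, and the run never overflows.

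By chi-square concentration, every estimate satisfies $\hat v\in[v/2,2v]$ except with negligible probability. We may therefore analyze the process in which $\hat v$ is projected onto this interval. This changes all probabilities and expected risks negligibly. In this appendix, $k$ counts updates only, and $\mathcal F_k$ includes $\hat v_k$.

Set
$$\rho_j=\eta a_j^\kappa,\qquad T_{j,\ell}=\Lambda_\ell\lambda_j,\qquad\mathcal A_\ell=\{j:T_{j,\ell}\ge\mu\}.$$
We call the coordinates in $\mathcal A_\ell$ *active*, and write $T_j$ when the stage is clear. The active sets decrease, and the last one is empty. Also, $|\mathcal A_0|\asymp J$, and $\rho_j\ge\mu$ exactly when $j\in\mathcal A_0$. Outside $\mathcal A_0$,
$$\sum_{j\notin\mathcal A_0}T_{j,\ell}\lesssim2^{-\ell}\mu J,\qquad\sum_{j\notin\mathcal A_0}b_j^2\lesssim J^{-sq}.$$

Choose $m\in(1,2]$ with $(1-\kappa)m<1$ and $\nu<m-1$, taking $m=2$ when $\kappa>1/2$. Since $\rho_j\asymp\mu(J/j)^{q\kappa/2}$, the hypothesis on $\nu$ gives
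$$\sum_{j\in\mathcal A_0}\rho_j^{m-1}\lesssim L\,\mu^{m-1}\big(J+J^{(m-1)q\kappa/2}\big)\le D^{-c}.\tag{3}$$
In particular, $\sup_j\rho_j$, $\sum_{j\in\mathcal A_0}\rho_j$ and $\mu J$ are all at most $D^{-c}$.

### C.2 Coordinate-wise dynamics

**Lemma C.1 (One update).** Let $\Delta_j=a_j\psi(g_j)$, so that $u_j'=u_j-\Delta_j$. There is a predictable rate $r_j\asymp\min\{T_j/v^2,\rho_j\}$ such that
$$\mathbb E\Delta_j=r_ju_j,\qquad|\Delta_j|\le\sqrt{T_j},\qquad\mathbb E\Delta_j^2\lesssim T_jr_j,\qquad\mathbb E|\Delta_j|^m\lesssim(\rho_jv)^m.$$

*Proof.* The increment $\Delta_j$ is an odd function of $X_j$, has the sign of $X_j$, and satisfies
$$|\Delta_j|\asymp\min\big\{T_j|X_j|/v,\ \ \rho_jv|X_j|^{\kappa-1},\ \ \sqrt{T_j}\big\}.\tag{4}$$
Put $\tilde\rho=\min\{T_j/v^2,\rho_j\}$, and note that $v\tilde\rho\le\sqrt{T_j\rho_j}\le\sqrt{T_j}$. Hence $|\Delta_j|\gtrsim v\tilde\rho$ when $|X_j|\in[1,2]$. In addition, $|\Delta_j|\lesssim v\tilde\rho\,(|X_j|+|X_j|^{\kappa-1})$ always.

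Since $\kappa>0$, Lemma B.1(ii) shows that $\mathbb E\Delta_j$ is $\tilde\rho\,u_j$ times a factor $\asymp1$. If $u_j=0$, take $r_j=\tilde\rho$.

The bound $|\Delta_j|\le\sqrt{T_j}$ is immediate from (2). By (4), we have both $\Delta_j^2\lesssim T_j^2X_j^2/v^2$ and $\Delta_j^2\lesssim T_j\rho_j|X_j|^\kappa$, which bounds the second moment. Finally, $\mathbb E|X_j|^{-(1-\kappa)m}\lesssim1$ by Lemma B.1(i). ∎

**Lemma C.2 (Fluctuations under random rates).** Let $e_0=0$ and $e_{k+1}=(1-r_k)e_k+\Xi_k$, with $r_k\in[0,1]$ predictable. Suppose that, for a deterministic $T>0$,
$$\mathbb E[\Xi_k\mid\mathcal F_k]=0,\qquad|\Xi_k|\le\sqrt T,\qquad\mathbb E[\Xi_k^2\mid\mathcal F_k]\le Tr_k.$$
Then $\mathbb E\cosh(e_k/\sqrt T)\le1+3k$.

*Proof.* Rescale to $T=1$. The bound $\exp(y)\le1+y+y^2$ on $[-1,1]$, followed by convexity, gives
$$\mathbb E[\exp(\pm e_{k+1})\mid\mathcal F_k]\le\exp\big(\pm(1-r_k)e_k+r_k\big)\le\exp(\pm e_k)+3.$$
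Average the two signs and iterate. ∎

In stage $\ell$, which starts at time $k_\ell$, decompose
$$u_{k,j}=\Pi_{k,j}\,u_{k_\ell,j}+e_{k,j},\qquad\Pi_{k,j}=\prod_{k_\ell\le i<k}(1-r_{i,j})\in[0,1].\tag{5}$$
Lemma C.2 applies to $e_{k,j}$ with $T=CT_{j,\ell}$. Let $\mathcal G$ be the event that, at all times in all stages,
$$|e_{k,j}|\le L^2\sqrt{T_{j,\ell}}\quad(j\in\mathcal A_0),\qquad\sum_{j\notin\mathcal A_0}e_{k,j}^2\le L^42^{-\ell}\mu J.$$
Then $\mathbb P(\mathcal G^c)$ is negligible. The first bound follows from Markov's inequality and a union bound. For the second, first apply Jensen's inequality to the convex function $y\mapsto\cosh\sqrt y$, with weights proportional to $T_{j,\ell}$.

### C.3 Control of the loss spikes

Say that stage $\ell$ *succeeds* if $v\le C_2$ before at least $n_0/2$ of its updates. The constant $C_2$ is chosen below. At each of these updates, $r_j\gtrsim\mu$ for every active $j$. The factor $\Pi_j$ of every active coordinate is therefore negligible at the end of a successful stage.

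Put $y_j=(|u_j|-b_j)_+$. During stage $\ell$, consider the condition
$$y_j\le C_1L^2\sqrt{T_{j,\ell}}\quad(j\in\mathcal A_\ell),\qquad\sum_{j\notin\mathcal A_\ell}u_j^2\le C_1.\tag{6}$$

**Lemma C.3 (Effect of successful stages).** There is a constant $C_1$, independent of $C_2$, such that the following holds on $\mathcal G$. If all stages before $\ell$ succeed, then (6) holds throughout stage $\ell$. If all stages succeed, the final error satisfies $\|u\|^2\lesssim J^{-sq}+L^4\mu J$.

*Proof.* Iterate (5) over the stages and sum a geometric series. At all times,
$$\|u_{\mathcal A_0^c}\|\le\|b_{\mathcal A_0^c}\|+CL^2\sqrt{\mu J}.\tag{7}$$
In stage $0$, we also have $|u_j|\le b_j+L^2\sqrt{T_{j,0}}$ for $j\in\mathcal A_0$. This proves (6) in that stage.

Now let $\ell\ge1$ and $j\in\mathcal A_0$. Let $\ell'<\ell$ be the last earlier stage in which $j$ was active. Since that stage succeeded, throughout stage $\ell$ we have
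$$|u_j|\le\mathsf{negl}+L^2\sum_{i\ge\ell'}\sqrt{T_{j,i}}\le5L^2\sqrt{T_{j,\ell'}}.$$
Either $\ell'=\ell-1$, or $j$ is inactive in stage $\ell'+1$. Hence $T_{j,\ell'}\le2\max\{T_{j,\ell},\mu\}$. Together with (7) and $\mu J\le D^{-c}$, this proves (6). The final bound follows because the last stage has no active coordinates. ∎

Let $\zeta$ be the first time at which (6) fails.

**Lemma C.4 (Stages succeed).** For a suitable constant $C_2$, the probability that stage $\ell$ fails while $\zeta\ge k_{\ell+1}$ is negligible.

*Proof.* The function $f(x)=(|x|-b_j)_+^m$ satisfies $xf'(x)\ge f(x)$. Its derivative is $(m-1)$-Hölder with constant $2m$, so
$$f(x-\Delta)\le f(x)-f'(x)\Delta+2|\Delta|^m.$$
Lemma C.1 then gives $\mathbb E(y_j')^m\le(1-r_j)y_j^m+C(\rho_jv)^m$.

Suppose that $k<\zeta$ and $j$ is active. If $T_j\ge\rho_jv^2$, then $r_j\gtrsim\rho_j$. Otherwise, (6) gives
$$\rho_jy_j^m\lesssim L^4\rho_j^{1+m/2}v^m\le L^4(\rho_jv)^m.$$
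In both cases,
$$\mathbb E(y_j')^m\le(1-c\rho_j)y_j^m+CL^4(\rho_jv)^m.\tag{8}$$

Define
$$W_k=\mathbf 1_{k<\zeta}\sum_{j\in\mathcal A_\ell}y_{k,j}^m,\qquad\Phi_k=\mathbf 1_{k<\zeta}\sum_{j\in\mathcal A_\ell}\frac{y_{k,j}^m}{\rho_j}\le\frac{W_k}\mu.$$
Since $m\le2$, the $\ell^2$ norm is at most the $\ell^m$ norm. Thus (6) implies $v_k^m\lesssim1+W_k$ for $k<\zeta$. Divide (8) by $\rho_j$, sum over active $j$, and use (3). This yields
$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-cW_k+1\le(1-c\mu)\Phi_k+1.\tag{9}$$

Split the stage into $\lceil L^2\rceil$ windows of $2n_0$ updates, and condition on the start of a window. There $\Phi\le D^C$. By the second bound in (9), the expectation of $\Phi$ at the midpoint is $O(1/\mu)$. By the first bound, the expected sum of $W_k$ over the second half is $O(n_0)$.

This sum is therefore at most $Cn_0$ with conditional probability at least $1/2$. Except with probability $2^{-L^2}$, this happens in some window. If also $\zeta\ge k_{\ell+1}$, then at least $n_0/2$ updates in that window have $W_k\le2C$, and hence $v_k\le C_2$. ∎

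### C.4 Completion of the proof

**Final risk.** Apply Lemmas C.3 and C.4 inductively over the stages. Except with negligible probability, $\mathcal G$ holds, every stage succeeds, and (6) never fails. The risk is at most $D^C$ on the exceptional event. Therefore
$$\mathbb E\,\mathcal E(\theta_N)\lesssim J^{-sq}+L^{12}J/D.$$

**Mean stability.** Let $\kappa>1/2$, so that $m=2$, and put $M=\max_k\mathbb E[v_k^2\mathbf 1_{k<\zeta}]<\infty$. An active coordinate has been active since time $0$, when $y_j=0$. Iterating (8) gives
$$\mathbb E[y_{k,j}^2\mathbf 1_{k<\zeta}]\lesssim L^4\rho_jM.$$
Hence $M\lesssim1+L^4D^{-c}M$, and so $M\lesssim1$. The event that (6) ever fails contributes negligibly to the expected risk.

**Absence of spikes.** Let $\kappa=1$, and stop the process when $v$ first exceeds $V_0=\sigma+2\|b\|+1$. Before that time, (4) gives
$$|\Delta_j|\lesssim\rho_j,\qquad\mathbb E\Delta_j^2\lesssim v^2r_j^2\lesssim\rho_jr_j.$$
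Apply Lemma C.2 over the whole stopped run, with $T=C\rho_j$. Except with negligible probability, $|u_j|\le b_j+L^2\sqrt{\rho_j}$ for all $j\in\mathcal A_0$, up to and including the stopping time. By (3) and (7), we then have $v\le\sigma+2\|b\|+o(1)<V_0$. So the process is never stopped. ∎

## D Limits of shared rules (Proof of Theorem 4.2)

### D.1 Spikes and learning at a given scale

For a scale $a>0$, let $n(a)=a^{-2/q}$. Fix $C_0$ so that, for all small $a$, the *band* $\{j:a\le a_j\le C_0a\}$ has $\asymp n(a)$ elements. Put $\delta=\exp(-L^{1/4})$, which is smaller than every fixed negative power of $L$.

For each step of a shared rule, define
$$A_k(a)=\operatorname{Leb}\big\{x\in[0,1]:a|\psi_k(av_kx)|\ge v_k\big\},$$
$$G_k(a)=\min\Big\{\delta,\ \int_0^{L^2}\min\Big\{1,\frac{a|\psi_k(av_kx)|}{v_k}\Big\}\,dx\Big\}.$$
Both are set to zero once the run has halted. The first measures the chance that a coordinate of scale $a$ jumps by $v_k$. The second will bound the progress made at that scale. Their totals are
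$$S(a)=\mathbb E\sum_{k<N}\min\{1,n(a)A_k(a)\},\qquad\tau(a)=\mathbb E\sum_{k<N}G_k(a).$$

**Lemma D.1 (Learning causes spikes at larger scales).** Let $\alpha_r=2^rL^2a$. For every $\bar\alpha\ge L^2a$,
$$G_k(a)\le2L^4\Big[\frac a{\bar\alpha}+\sum_{r\ge0:\ \alpha_r\le\bar\alpha}\min\Big\{\delta,\ \frac a{\alpha_r},\ A_k(\alpha_r)\Big\}\Big].$$

*Proof.* Put $f(x)=\alpha_0|\psi(\alpha_0vx)|/v$. The integral in $G_k(a)$ is at most $L^2\int_0^1\min\{1,f\}$. Let $\bar r$ be the largest index in the sum. Then $2^{-\bar r}\le2L^2a/\bar\alpha$, and
$$\min\{1,f\}\le2^{-\bar r}+2\sum_{r=0}^{\bar r}2^{-r}\mathbf 1\{f\ge2^{-r}\}.$$
A change of variables gives
$$\operatorname{Leb}\{x\in[0,1]:f(x)\ge2^{-r}\}\le\min\{1,2^rA_k(\alpha_r)\}.$$
Integrate, and use the subadditivity of $y\mapsto\min\{\delta,y\}$. ∎

### D.2 A potential function

In this subsection and the next, $a\in[D^{-C'},D^{-c'}]$ for arbitrary fixed constants $C'>c'>0$.

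By pigeonhole, the band at scale $a$ contains a set $I$ with $|I|\gtrsim n(a)/L^3$ on which
$$\bar a\le a_i\le(1+L^{-3})\bar a$$
for some $\bar a\in[a,C_0a]$. In particular, $D^c\le|I|\le D^C$.

For a threshold $\beta>0$, set $w=L^{-7}$ and
$$x_i=\frac{a(\theta_i-\theta_i^*)}\beta,\qquad F(x)=\frac{x^2}{1+x^2},\qquad\Sigma=\sum_{i\in I}F(x_i),\qquad h=\prod_{i\in I}\big(1-wF(x_i)\big)^{1/2}.$$
Then
$$e^{-w\Sigma}\le h\le e^{-w\Sigma/2},\qquad\Sigma\le\|u\|^2/\beta^2.\tag{10}$$
Thus $h$ is close to one when the error is below $\beta$. The next lemma shows that spikes decrease $h$ in expectation, while $G$ limits how fast it can recover.

**Lemma D.2 (One-step inequality).** Uniformly over $\beta$, the current iterate and the odd function $\psi$,
$$\mathbb E h'-h\le-L^{-11}\,\mathbf 1\{\beta\le v<2\beta\}\min\{1,n(a)A(a)\}+L^CG(a)+\mathsf{negl}.$$

*Proof.* Write
$$d(g)=\frac{a\psi(g)}\beta,\qquad t(g)=\frac{a|\psi(g)|}v,\qquad\omega=\min\{1,t,|d|\}.$$
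Then $x_i'=x_i-d(g_i)$. Put $Y_i=F(x_i')-F(x_i)$. Since $|\pi_i|\le C_0\beta|x_i|/v$, we have
$$|\pi_i|\,|d|\le C_0|x_i|\,t.\tag{11}$$

**Step 1: elementary estimates.** Decompose $F(x-d)-F(x)=F_+(x,d)-F_-(x,d)$ into parts that are even and odd in $d$. Explicitly,
$$F_+=\frac{d^2(1+d^2-3x^2)}{(1+x^2)P},\qquad F_-=\frac{2xd}P,\qquad P=\big(1+(x+d)^2\big)\big(1+(x-d)^2\big).$$
Here $1+x^2+d^2\le P\le(1+x^2+d^2)^2$. Using also $0\le F\le1$ and $|F''|\le2$, we get
$$F_+\ge\tfrac18F(d)\quad\text{if }|x|\le\tfrac12,\qquad F_+\ge-2F(d)\quad\text{always}.\tag{12}$$

By (11), $|\pi_iF_-(x_i,d)|\le2C_0\,t\,F(x_i)$. Also, $|F_-|\le2\sqrt{F(x)F(d)}$. Summing the first bound, and applying Cauchy–Schwarz to the second, gives
$$\sum_{i\in I}|\pi_iF_-(x_i,d)|\lesssim(1+\Sigma)\,\omega.\tag{13}$$

Call $i\in I$ *heavy* if $|\pi_i|>L^{-3}$, and *light* otherwise. There are at most $L^6$ heavy indices. Since $|F'(x)|\le\min\{1,1/|x|\}$, we have
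$$|F(x-d)-F(x)|\le\min\{1,\ |d|,\ 2|d|/|x|\}.$$
With (11), this gives
$$|Y_i|\lesssim L^3\omega(g_i)\qquad\text{for heavy }i.\tag{14}$$

**Step 2: light coordinates have nearly the same law.** The event $R>L$ is negligible, so condition on a value $R\le L$. For light $i$, the variable $g_i/(\bar avR)$ is Gaussian. Its mean has magnitude at most $2L|\pi_i|\le2L^{-2}$, and its variance is $1+O(L^{-3})$.

Let $\varphi_i$ be its density and $\varphi$ the standard normal density. The mass of $\varphi_i$ outside $[-L,L]$ is negligible. On this interval,
$$\tfrac12\varphi\le\varphi_i\le2\varphi,\qquad|\varphi_i(z)-\varphi_i(-z)|\lesssim L^2|\pi_i|\varphi(z).\tag{15}$$
Lemma B.1(iv) gives
$$\mathbb E[h'\mid R]\le\prod_{i\in I}\big(1-w\,\mathbb E[F(x_i')\mid R]\big)^{1/2}.\tag{16}$$

**Step 3: the case $\Sigma>L^9$.** One of $F(x_i\pm d)$ is at least $F(x_i)$. Since $d$ is odd, (15) gives $\mathbb E[F(x_i')\mid R]\ge F(x_i)/5$ for light $i$. By (16),
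$$\mathbb E h'\le\exp\big(-w(L^9-L^6)/10\big)+\mathsf{negl}=\mathsf{negl}.$$
The indicator in the lemma vanishes by (10), so the claim holds. From now on, assume $\Sigma\le L^9$.

**Step 4: the conditional drift.** Let $w_i=w/(1-wF(x_i))\in[w,2w]$. Then (16) implies
$$\mathbb E[h'\mid R]\le h\exp\Big(-\frac12\sum_{i\in I}w_i\,\mathbb E[Y_i\mid R]\Big).$$
Define
$$K_R=\int_{-L}^LF\big(d(\bar avRz)\big)\varphi(z)\,dz,\qquad O_R=\int_{-L}^L\omega(\bar avRz)\varphi(z)\,dz.$$
Since $\omega^2\le2F(d)$, we have $O_R^2\le2K_R$.

At most $5\Sigma$ indices have $|x_i|>1/2$, and $|I|\gg L^9$. Combining (12), (13) and (15) therefore gives
$$\sum_{i\text{ light}}\frac{w_i}w\,\mathbb E[Y_i\mid R]\ge c|I|K_R-CL^{11}O_R-\mathsf{negl}.$$
If $CL^{11}O_R>1$, this term is at most its own square, which is $O(L^{22}K_R)$. It is then absorbed by half of the first term.

Put
$$V_R=\min\{1,CL^{11}O_R\}+2\sum_{i\text{ heavy}}\mathbb E\big[|Y_i|\ \big|\ R\big].$$
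Then $wV_R\le3/L$, and we obtain
$$\mathbb E[h'\mid R]\le h\big(e^{-cw|I|K_R}+wV_R\big)+\mathsf{negl}.\tag{17}$$

**Step 5: averaging over $R$.** For $R\in[1,2]$, the substitution $x=\bar aRz/a$ shows that
$$K_R\gtrsim K:=\int_0^LF\big(d(avx)\big)e^{-x^2/2}\,dx.$$
This range of $R$ has constant probability. Hence (17) gives
$$\mathbb E h'-h\le h\Big(-c\min\{1,w|I|K\}+w\,\mathbb E[V_R\mathbf 1_{R\le L}]\Big)+\mathsf{negl}.\tag{18}$$

If $w|I|K\ge1$, the positive term is at most $3/L$ and is absorbed by half of the negative term.

Otherwise, $K\le D^{-c}$. The product of $R$ and an independent standard normal has density $p_0$. Thus (14) and Lemma B.1(i) give
$$\mathbb E[V_R\mathbf 1_{R\le L}]\le L^C\int_0^\infty\omega(avx)e^{-cx}\,dx.$$
We bound this integral in two ways. First, it is at most
$$\int_0^{L^2}\min\{1,t(avx)\}\,dx+\mathsf{negl}.$$
Second, split it at $x_0=L^{1/3}$ and apply Cauchy–Schwarz on $[0,x_0]$. This bounds it by
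$$\big(2x_0e^{x_0^2/2}K\big)^{1/2}+Ce^{-cx_0}\le\delta.$$
The positive term in (18) is therefore at most $L^CG(a)+\mathsf{negl}$.

Finally, suppose $\beta\le v<2\beta$. Then $h\ge1/2$ by (10). Also $|d|\ge t$, so $K\gtrsim A(a)$. Since $w|I|\gtrsim L^{-10}n(a)$, the negative term in (18) has the claimed size. ∎

### D.3 Consequences of the one-step inequality

**Corollary D.3 (Repair and learning both require progress).** We have
$$S(a)\le L^C\big(1+\tau(a)\big)\tag{19}$$
and
$$\mathbb P\big(\|u_N\|^2\le L^{-12}a^{2s}\big)\le L^C\tau(a)+\mathsf{negl}.\tag{20}$$

*Proof.* Sum Lemma D.2 over $k$, using $0\le h\le1$. Before halting, $\sigma\le v_k\le e^{L^2}$. This range is covered by $O(L^2)$ intervals $[\beta,2\beta)$. Summing over these intervals proves (19).

For (20), take $\beta^2=L^{-12}a^{2s}$. Every $i\in I$ satisfies $i\asymp n(a)$, so $b_i^2\asymp a^{2s}/n(a)$. Initially, therefore, $x_i^2\asymp L^{12}/n(a)$ and $\Sigma\gtrsim L^9$. By (10), $h_0$ is negligible.

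Lemma D.2 now gives $\mathbb E h_N\le L^C\tau(a)+\mathsf{negl}$. On the event in (20), we have $h_N\ge1/2$ by (10). Markov's inequality completes the proof. ∎

### D.4 Completion of the proof

In each part, we find a scale $a$ at which $\tau(a)$ is smaller than every fixed negative power of $L$. Then (20) shows that the final risk is $\gtrsim L^{-12}a^{2s}$ with probability tending to one. Since $\epsilon>0$ is arbitrary, constant multiples of $\epsilon$ in the exponent are harmless.

**Part (a).** Write $\kappa=\kappa_*$ and $Q=D^\epsilon$. Equation (1) is equivalent to
$$(1-\kappa)(\kappa+2/q)=\kappa.\tag{21}$$
We claim that
$$\tau(a)\le\delta^{(1-\kappa)/2}\,QNa^\kappa\qquad\text{for }(QN)^{-1/\kappa}\le a\le Q^{-1/\kappa}.\tag{22}$$

We use downward induction over dyadic ranges of $a$. Fix $a$ in the stated interval, and assume (22) at all scales in $[2a,Q^{-1/\kappa}]$. This assumption is vacuous for the first range. For every $\alpha\ge2a$,
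$$S(\alpha)\le L^CQN\alpha^\kappa.\tag{23}$$
Indeed, if $\alpha>Q^{-1/\kappa}$, this follows from $S\le N$. Otherwise, it follows from (19), the induction hypothesis and $QN\alpha^\kappa\ge1$.

Distinguishing the cases $n(\alpha)A\le1$ and $n(\alpha)A>1$ shows that
$$\min\{\delta,\ a/\alpha,\ A\}\le\min\{1,n(\alpha)A\}\,\Big[\alpha^{2/q}+\delta^{1-\kappa}(a/\alpha)^\kappa\Big].$$
Apply Lemma D.1 with $\bar\alpha=a^{1-\kappa}Q^{-1/2}$, which satisfies $\bar\alpha\ge Q^{1/2}a\ge L^2a$. The sum has $O(L)$ terms. Summing over $k$ and using (23) and (21), we obtain
$$
\begin{aligned}
\tau(a)&\le L^C\Big[\frac{Na}{\bar\alpha}+QN\bar\alpha^{\kappa+2/q}+\delta^{1-\kappa}QNa^\kappa\Big]\\
&\le L^C\,QNa^\kappa\Big[Q^{-1/2}+Q^{-\kappa/2}+\delta^{1-\kappa}\Big].
\end{aligned}
$$
The constant $C$ is the same at every step of the induction. For large $D$, this proves (22).

At $a=(QN)^{-1/\kappa}$, we get $\tau(a)\le\delta^{(1-\kappa)/2}$. Since $2/\kappa=1+\sqrt{1+2q}$, part (a) follows.

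**Part (b).** Let $\Gamma_k^2=\mathbb E[\|u_{k+1}-u_k\|^2\mid\mathcal F_k]$. The hypothesis gives $\mathbb E\Gamma_k^2\le8D^\xi$.

At each step, one of the coordinates $j\in\{1,2\}$ has $\pi_j^2\le1/2$. By Lemma B.1(iii), its gradient has density $\gtrsim1/v_k$ on $[0,cv_k]$. Therefore
$$\int_0^{cv_k}\psi_k(g)^2\,dg\lesssim v_k\Gamma_k^2.$$
For $L^2a\le c$, Cauchy–Schwarz and $v_k\ge\sigma$ give
$$G_k(a)\le v_k^{-2}\int_0^{L^2av_k}|\psi_k(g)|\,dg\lesssim L\sqrt a\,\Gamma_k.$$
Thus $\tau(a)\lesssim LD^{1+\xi/2}\sqrt a$. Taking $a=D^{-2-\xi-\epsilon}$ proves (b).

**Part (c).** Halt the rule as soon as its risk exceeds $D^\xi$. This gives another shared rule and does not change the event in (c). Before halting, $v_k\le H:=(\sigma^2+2D^\xi)^{1/2}$. Set
$$\bar\alpha=H^{-1-q/2}D^{-\epsilon},\qquad a=\bar\alpha D^{-1-\epsilon}.$$

Fix $\alpha\le\bar\alpha$. The set
$$U=\{g\in[0,\alpha v_k]:\alpha|\psi_k(g)|\ge v_k\}$$
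has measure $\alpha v_kA_k(\alpha)$. Consider the band at scale $3H\alpha/\sigma$. If $g_j\in U$ for some $j$ in this band, then $u_j$ moves by at least $3H$ and the run halts.

All but at most one index of the band satisfy $\pi_j^2\le1/2$. Given $R\in[1,2]$, Lemma B.1(iii) shows that each such index has $\mathbb P(g_j\in U\mid R)\gtrsim A_k(\alpha)/H$. The band has $\asymp(H\alpha)^{-2/q}$ indices, and $(H\alpha)^{-2/q}\ge HD^{2\epsilon/q}$.

Apply Lemma B.1(iv) to the indicators of $g_j\notin U$. The conditional probability of halting at this step is then $\gtrsim\min\{1,D^{2\epsilon/q}A_k(\alpha)\}$. A run halts at most once, so
$$\mathbb E\sum_k\min\{1,D^{2\epsilon/q}A_k(\alpha)\}\lesssim1.$$
It follows that
$$\mathbb E\sum_k\min\{\delta,A_k(\alpha)\}\lesssim\delta+D^{-2\epsilon/q}.$$
Lemma D.1 now yields $\tau(a)\le L^C(D^{-\epsilon}+\delta+D^{-2\epsilon/q})$. Since $a^{2s}\asymp D^{-2s-(1+q/2)s\xi-4s\epsilon}$, this proves (c). ∎
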